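# The exact step-size range of the outer approximated projection and contraction method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outer approximated projection and contraction method of Uzor, Mewomo, Alakoya and Gibali solves monotone Lipschitz variational inequalities whose feasible set is defined by finitely many convex functions with Lipschitz gradients. Its self-adaptive step size contains a parameter $\delta$, which they take below $(2-\ell)/(2-\ell+2K)$. Here $\ell\in(0,2)$ is the relaxation factor, and $K$ bounds the operator in terms of the active constraint gradients on the boundary of the feasible set. We prove that convergence is guaranteed on their whole problem class, in which the dimension and the number of constraints are arbitrary, if and only if $\delta<1$ and $2K\delta\le 2-\ell$. This follows from a necessary and sufficient condition for a general family of step-size rules.

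The main part of the proof is a counterexample. If $2K\delta>2-\ell$, then for every admissible choice of the other parameters there is a finite-dimensional problem, with $C^\infty$ data and two constraints, on which the iterates from an open set of starting points remain near a cycle and away from all solutions.

**Mathematics Subject Classification:** 47J20; 47J25; 65K15; 90C25

**Keywords:** Projection and contraction method; Outer approximation; Sublevel sets; Self-adaptive step size; Sharp threshold; Attracting cycle

## 1 Introduction

Let $H$ be a real Hilbert space, $F:H\to H$ a monotone mapping and $C\subseteq H$ a nonempty closed convex set. The variational inequality (VI) asks for a point $z\in C$ with

$$\langle Fz,x-z\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $VI(C,F)$ for the set of solutions and consider feasible sets of the form

$$C=\{x\in H: c_i(x)\le0,\ i=1,\dots,k\},\tag{2}$$

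where the $c_i$ are smooth and convex.

The projection and contraction method of Sun [18] and He [8] needs one projection onto $C$ per iteration. For the set (2), that projection is itself a nonlinear program. A classical remedy, used by Fukushima [5] and by Censor et al. [3], is to linearize the constraints at the current point and project onto the resulting superset of $C$.

For one constraint, convergent schemes of this kind were given by He and Wu [10], He et al. [9], Cao and Guo [2], and Ma and Wang [15]. Several constraints were treated by He et al. [11], with a line search. In these works the step size depends on a bound for the Lagrange multipliers.

Uzor et al. [19] combined the linearized projection and contraction step with inertia, anchoring and a nonmonotonic step size of the type used in [14]. If $w_n$ is the current point and $y_n$ the projected point, their rule is

$$\gamma_{n+1}=\min\left\{\frac{\delta\|w_n-y_n\|}{\|Fw_n-Fy_n\|+\max_i\|c_i'(w_n)-c_i'(y_n)\|},\ \gamma_n+\mu_n\right\}.\tag{3}$$

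They proved strong convergence to the minimum-norm solution when

$$0<\delta<\frac{2-\ell}{2-\ell+2K},\tag{4}$$

where $\ell$ is the relaxation factor and $K$ is the constant in Assumption (A4) below.

**Remark 1.1** Condition (4) is obtained by requiring the correction step to reduce the distance to every solution. A method can converge without this property, so the argument gives no upper limit for $\delta$. Sharp parameter ranges are known for some methods with exact projections; a recent example is [17], where the obstruction is a planar rotation. An unconstrained example of that kind cannot detect $K$. For linearized constraints, Yao et al. [20] show that the half-steps of an extragradient scheme can be infeasible, which does not rule out convergence. We know of no earlier necessary condition for (3).

In this paper we find the exact range. Under the other assumptions of [19], convergence holds for all problems and starting points if and only if

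$$\delta<1\quad\text{and}\quad\delta\le\frac{2-\ell}{2K}.\tag{5}$$

We also determine how much can be gained by combining the two differences in (3) in another way. Replace $(a+b)/\delta$, where $a$ and $b$ are these differences, by a continuous, positively homogeneous function $\Phi(a,b)$ that is positive away from the origin. Then convergence is guaranteed if and only if

$$\Phi(a,b)\ge a+\frac{2K}{2-\ell}\,b\quad\text{for all }a,b\ge0,\qquad\text{and}\qquad\Phi(1,0)>1.\tag{S}$$

Both statements concern the whole problem class. Our main counterexample uses two constraints, and its dimension grows as the threshold is approached.

Sufficiency is proved by refining the argument of [19]. For necessity we prescribe an attracting periodic orbit and interpolate the problem data. Cycles have been used in this way for the heavy-ball method by Lessard et al. [13] and, systematically, by Goujaud et al. [6, 7]. The orbit needed here has as its steps the vertices of a regular simplex. Small auxiliary coordinates record its phase, and they allow the monotonicity and convexity inequalities to be nearly tight at the same time.

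Section 2 collects the tools we need, and Sect. 3 states the algorithm. Sufficiency of (S) is proved in Sect. 4 and necessity in Sect. 5. Section 6 concludes.

## 2 Preliminaries

The metric projection onto a nonempty closed convex set $D$ is denoted by $P_D$. A point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,z-y\rangle\le0$ for all $z\in D$. A mapping $T$ is *firmly nonexpansive* if $\|Tx-Tx'\|^2\le\langle Tx-Tx',x-x'\rangle$ on its domain.

**Lemma 2.1** ([1, Chap. 18]) *If $c:H\to\mathbb R$ is convex and $c'$ is $L$-Lipschitz, then*
$$c(w)\ge c(y)+\langle c'(y),w-y\rangle+\tfrac1{2L}\|c'(w)-c'(y)\|^2,\quad\forall w,y\in H.$$

**Lemma 2.2** *Let $F$ be continuous and monotone.*

(i) (Minty's lemma; see [19, Lemma 2.8].) *A point $z\in C$ solves (1) if and only if $\langle Fx,x-z\rangle\ge0$ for all $x\in C$. In particular, $VI(C,F)$ is closed and convex.*

(ii) ([4, Sect. 2.2].) *If $\dim H<\infty$ and $\{x\in C:\langle Fx,x-x^0\rangle<0\}$ is bounded for some $x^0\in C$, then $VI(C,F)\neq\emptyset$.*

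**Lemma 2.3** ([16]) *Let $D_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $D_{n+1}\le(1-\alpha_n)D_n+\alpha_n\chi_n$. Suppose that $\limsup_j\chi_{n_j}\le0$ along every subsequence with $\liminf_j(D_{n_j+1}-D_{n_j})\ge0$. Then $D_n\to0$.*

**Lemma 2.4** ([1, Chap. 23]) *A firmly nonexpansive mapping $T$ on a nonempty subset of $H$ has a firmly nonexpansive extension to $H$ whose range lies in the closed convex hull of the range of $T$.*

By *mollification* we mean convolution with a smooth, even probability density of sufficiently small support. It preserves monotonicity, convexity and Lipschitz bounds, and it reproduces affine mappings.

**Lemma 2.5** *Let $\dim H<\infty$ and $a>0$. Let $D_1,\dots,D_p$ be compact sets and let $G_ix=g_i+ax$. Suppose that*
$$\langle G_ix-G_jx',x-x'\rangle>0\quad\text{for }x\in D_i,\ x'\in D_j,\ i\ne j.$$
*Then there is a bounded, monotone, Lipschitz mapping $G:H\to H$ of class $C^\infty$ that equals $G_i$ near $D_i$ for each $i$.*

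*Proof* The hypothesis persists on small compact neighborhoods of the $D_i$, and it forces them to be disjoint. Let $G_0$ equal $G_i$ on the $i$th neighborhood. By compactness, $\lambda G_0$ is firmly nonexpansive for some $\lambda\in(0,1/a]$. Extend it by Lemma 2.4, divide by $\lambda$, and mollify. □

## 3 The method

We fix $K>0$. The following problem class is that of [19]; our (A4) is condition (A3)(iv) there.

**Assumption A**

(A1) $F$ is monotone and Lipschitz continuous on $H$.

(A2) $VI(C,F)\ne\emptyset$.

(A3) Each $c_i$ is convex and differentiable, and $c_i'$ is Lipschitz continuous on $H$.

(A4) $\|Fz\|\le K\|m\|$ for all $z\in bd(C)$ and all $m\in\operatorname{conv}\{c_i'(z):c_i(z)=0\}$.

**Assumption B**

(B1) $\tau>0$, $\gamma_1>0$ and $\ell\in(0,2)$. The function $\Phi:[0,\infty)^2\to[0,\infty)$ is continuous, positively homogeneous of degree one, and positive away from the origin.

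(B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n\ge0$ and $\theta_n/\alpha_n\to0$.

(B3) $\mu_n\ge0$ and $\sum\mu_n<\infty$.

**Algorithm 3.1**

*Step 0.* Take $x_0,x_1\in H$ and set $n=1$.

*Step 1.* Choose $\tau_n\in[0,\tau]$ such that $\omega_n:=\tau_n(x_n-x_{n-1})$ satisfies $\|\omega_n\|\le\theta_n$.

*Step 2.* Put $w_n=(1-\alpha_n)(x_n+\omega_n)$.

*Step 3.* Put
$$C_n=\{x:c_i(w_n)+\langle c_i'(w_n),x-w_n\rangle\le0,\ i=1,\dots,k\},\qquad y_n=P_{C_n}(w_n-\gamma_nFw_n).$$
Stop if $y_n=w_n$.

*Step 4.* Put $d_n=w_n-y_n-\gamma_n(Fw_n-Fy_n)$ and
$$x_{n+1}=w_n-\ell\psi_nd_n,\qquad\psi_n=\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2},$$
with $\psi_n=0$ if $d_n=0$. Update
$$\gamma_{n+1}=\min\left\{\frac{\|w_n-y_n\|}{\Phi\big(\|Fw_n-Fy_n\|,\ \max_i\|c_i'(w_n)-c_i'(y_n)\|\big)},\ \gamma_n+\mu_n\right\},\tag{6}$$
where a quotient with zero denominator is $+\infty$. Increase $n$ and return to Step 1.

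**Remark 3.2**

(i) For $\Phi(a,b)=(a+b)/\delta$ this is Algorithm 3.1 of [19], and (S) reduces to (5).

(ii) Convexity gives $C\subseteq C_n$. If $y_n=w_n$, then $w_n\in C$ and $w_n$ solves the VI on $C_n$. Hence the algorithm stops only at solutions.

## 4 Convergence analysis

In this section Assumptions A and B hold, and $L>0$ is a common Lipschitz constant of $F$ and the $c_i'$. The first lemma is the multiplier rule used in [11, 12, 19].

**Lemma 4.1** *For $z\in VI(C,F)$ there are $\lambda_i\ge0$ such that $\lambda_ic_i(z)=0$, $\sum_i\lambda_i\le K$ and $Fz=-\sum_i\lambda_ic_i'(z)$.*

*Proof* We may assume $Fz\neq0$, so that $z\in bd(C)$. By (1), no direction has a negative inner product with $Fz$ and with all the active gradients. By separation,
$$\lambda_0Fz+\sum_{c_i(z)=0}\lambda_ic_i'(z)=0$$
for some nonnegative weights with sum one. Condition (A4) gives $\sum_{i\ge1}\lambda_i\le K\lambda_0$. Thus $\lambda_0>0$, and we divide by it. □

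Suppose now that the algorithm does not stop. Put $\bar\gamma=\gamma_1+\sum\mu_n$, $r_n=\|w_n-y_n\|$ and
$$a_n=\frac{\gamma_n\|Fw_n-Fy_n\|}{r_n},\qquad b_n=\frac{\gamma_n\max_i\|c_i'(w_n)-c_i'(y_n)\|}{r_n},\qquad\tilde b_n=b_n-\frac{b_n^2}{2\bar\gamma L}.$$
Since $a_n,b_n\le\bar\gamma L$, we have $\tilde b_n\ge0$.

**Lemma 4.2** *The sequence $\{\gamma_n\}$ has a positive limit. If (S) holds, then there is $\vartheta<1$ such that, for all large $n$,*
$$a_n+\frac{2K}{2-\ell}\,\tilde b_n\le\vartheta.\tag{7}$$

*Proof* The quotient in (6) is at least $1/\max_{[0,L]^2}\Phi$, so $\inf\gamma_n>0$. The sequence $\gamma_n-\sum_{j<n}\mu_j$ is nonincreasing, so $\gamma_n$ converges.

By (6), $\Phi(a_n,b_n)\le\gamma_n/\gamma_{n+1}\to1$. Hence every cluster point $(a,b)$ of the bounded sequence $(a_n,b_n)$ satisfies $\Phi(a,b)\le1$. If $b>0$, then (S) gives
$$a+\frac{2K}{2-\ell}\Big(b-\frac{b^2}{2\bar\gamma L}\Big)<\Phi(a,b)\le1.$$
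If $b=0$, then $a\le1/\Phi(1,0)<1$. So the left side of (7) has upper limit less than one. □

**Lemma 4.3** *If (S) holds, then there is $c_0>0$ such that, for all large $n$ and all $z\in VI(C,F)$,*
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-c_0r_n^2.$$

*Proof* Let $\Delta_i=\|c_i'(w_n)-c_i'(y_n)\|$. From $y_n\in C_n$ and Lemma 2.1,
$$c_i(y_n)\le c_i(y_n)-c_i(w_n)-\langle c_i'(w_n),y_n-w_n\rangle\le\Delta_ir_n-\frac{\Delta_i^2}{2L}.$$
The right side increases with $\Delta_i$ on $[0,Lr_n]$. Therefore $\gamma_nc_i(y_n)\le\tilde b_nr_n^2$ for every $i$.

The projection inequality, monotonicity, Lemma 4.1 and convexity now give
$$\langle d_n,y_n-z\rangle\ge\gamma_n\langle Fy_n,y_n-z\rangle\ge\gamma_n\langle Fz,y_n-z\rangle\ge-\gamma_n\sum_i\lambda_ic_i(y_n)\ge-K\tilde b_nr_n^2.$$

For large $n$ we have $a_n<1$ by (7). Then $\langle d_n,w_n-y_n\rangle\ge(1-a_n)r_n^2>0$. Moreover $\psi_n\ge1/2$, because
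$$2\langle d_n,w_n-y_n\rangle-\|d_n\|^2=(1-a_n^2)r_n^2\ge0.$$
Consequently,
$$\begin{aligned}\|x_{n+1}-z\|^2&=\|w_n-z\|^2-\ell\psi_n\big[(2-\ell)\langle d_n,w_n-y_n\rangle+2\langle d_n,y_n-z\rangle\big]\\&\le\|w_n-z\|^2-\ell(2-\ell)\psi_n\Big(1-a_n-\frac{2K}{2-\ell}\tilde b_n\Big)r_n^2.\end{aligned}$$
We may take $c_0=\ell(2-\ell)(1-\vartheta)/2$. □

**Theorem 4.4** *Let Assumptions A and B and condition (S) hold. Then Algorithm 3.1 either stops at a solution or generates a sequence $\{x_n\}$ that converges strongly to $\hat x=P_{VI(C,F)}0$.*

*Proof* Suppose that it does not stop. We have
$$w_n-\hat x=(1-\alpha_n)(x_n+\omega_n-\hat x)-\alpha_n\hat x.\tag{8}$$
By Lemma 4.3, for large $n$,
$$\|x_{n+1}-\hat x\|\le(1-\alpha_n)\|x_n-\hat x\|+\alpha_n(\|\hat x\|+\theta_n/\alpha_n).$$
So $\{x_n\}$ and $\{w_n\}$ are bounded.

Put $D_n=\|x_n-\hat x\|^2$. Apply $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to (8). With a constant $M$ we obtain, for large $n$,
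$$D_{n+1}\le(1-\alpha_n)D_n+\alpha_n\chi_n-c_0r_n^2,\qquad\chi_n=2\langle\hat x,\hat x-w_n\rangle+M\frac{\theta_n}{\alpha_n}.\tag{9}$$

Take a subsequence with $\liminf_j(D_{n_j+1}-D_{n_j})\ge0$. By (9), $r_{n_j}\to0$. Let $x^*$ be a weak cluster point of $\{w_{n_j}\}$. Since $c_i(w_n)\le\|c_i'(w_n)\|r_n$ and $c_i$ is weakly lower semicontinuous, $x^*\in C$. For $x\in C$ we have, along the subsequence,
$$0\le\langle y_n-w_n+\gamma_nFw_n,x-y_n\rangle\le\gamma_n\langle Fx,x-w_n\rangle+O(r_n).$$
Lemmas 4.2 and 2.2(i) give $x^*\in VI(C,F)$, and hence $\langle\hat x,\hat x-x^*\rangle\le0$. Thus $\limsup_j\chi_{n_j}\le0$, and Lemma 2.3 gives $D_n\to0$. □

## 5 Counterexamples

The strict inequality in (S) is needed for a simple reason.

**Example 5.1** Suppose $\Phi(1,0)=1$. Take $H=\mathbb R$, $c_1\equiv-1$, $Fx=(x-1)/\gamma_1$ and $x_0=x_1=0$. Assumption A holds, and the only solution is $1$. By induction, $w_n=0$, $y_n=1$, $d_n=0$ and $\gamma_{n+1}=\gamma_1$. Thus $x_n=0$ for every $n$.

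From here through Remark 5.8 we assume that
$$\Phi(a,b)<a+\frac{2K}{2-\ell}\,b\quad\text{for some }a,b\ge0.\tag{10}$$
By continuity we may take $a,b>0$. Scale the pair so that the right side of (10) equals one, and then increase $b$ slightly. This gives
$$0<a<1,\qquad\Phi(a,b)<1,\qquad Kb>\nu_0:=(1-a)(1-\ell/2).\tag{11}$$
Fix a number $\nu$ and then an integer $N\ge2$ such that
$$\nu_0<\nu<\min\{Kb,1-a\},\qquad\frac1N<2(\nu-\nu_0),\qquad\nu<Kb\Big(1-\frac1N\Big).\tag{12}$$

Let $H=\mathbb R^{2N+1}$ have the orthonormal basis $\mathbf n,e_j,e_j'$, where $j\in\mathbb Z_N$. Put $E=\mathbf n^\perp$ and $t(x)=\langle\mathbf n,x\rangle$. The feasible set will be an epigraph over $E$. We assemble the problem from blocks, each of which prescribes one iteration.

**Definition 5.2** A *block* with label $j$ consists of vectors $w^j,s^j,v^j,g^j\in E$, numbers $b^j,\zeta^j>0$, and affine functions $A_j,h_j$ with gradients in $E$. Writing
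$$y^j=w^j-s^j,\qquad f^j=g^j+s^j-(1-a)v^j,$$
we require
$$\langle s^j,v^j\rangle=\|v^j\|^2>0,\qquad\nabla A_j=(1-a)v^j-g^j,\qquad h_j(w^j)=h_j(y^j)=0.$$
The *nodes* of the block are $w^j$ and $y^j$, and its *exit* is $w^j-\ell v^j$. Its *pieces* are $A_j$ and
$$B_j=A_j+h_j+Kb^j\langle s^j,\cdot-y^j\rangle-\zeta^j,\qquad\bar B_j=A_j+h_j+Kb^j\|s^j\|^2-2\zeta^j.$$

The Cauchy–Schwarz inequality gives $\|s^j\|\ge\|v^j\|$, so
$$\langle f^j-g^j,w^j-y^j\rangle=\|s^j\|^2-(1-a)\|v^j\|^2>0.\tag{13}$$
Also, if $2\zeta^j<Kb^j\|s^j\|^2$, then
$$B_j>\bar B_j>A_j\ \text{ at }w^j,\qquad\bar B_j>A_j>B_j\ \text{ at }y^j.\tag{14}$$

**Definition 5.3** A finite family of blocks, together with compact *patches* $W_j\ni w^j$ and $Y_j\ni y^j$, is *compatible* if the following conditions hold.

(C1) The mappings $x\mapsto f^j+a(x-w^j)$ on $W_j$ and $x\mapsto g^j+a(x-y^j)$ on $Y_j$ satisfy the hypothesis of Lemma 2.5.

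(C2) On $W_j$, the piece $B_j$ is strictly larger than every other piece of the family, and $A_j>A_i$ for $i\ne j$.

(C3) On $Y_j$, the piece $\bar B_j$ is strictly larger than every other piece of the family, and $B_j<A_j$.

We next write down the iteration that a block will produce. Let $\Pi(s,d)=\langle s,d\rangle d/\|d\|^2$. For $(w,\gamma,\eta,\kappa)$ near the *base point* $(w^j,1,0,1)$, put
$$\check w=w-\gamma\big(s^j+a(w-w^j)\big).$$
Let $\mathsf y_j$ be the projection of $\check w$ onto the hyperplane $\{t=\eta A_j\}$. Thus $\check w-\mathsf y_j=\lambda(\eta\nabla A_j-\mathbf n)$ for a scalar $\lambda$. Define
$$\Delta=f^j-g^j+a(w-\mathsf y_j-s^j),\qquad d=w-\mathsf y_j-\gamma\Delta,$$
$$T_j=w-\ell\,\Pi(w-\mathsf y_j,d),\qquad\Gamma_j=\frac{\|w-\mathsf y_j\|}{\Phi(\|\Delta\|,\kappa b^j\|s^j\|)}.$$
At the base point, $\lambda=0$, $\mathsf y_j=y^j$, $d=(1-a)v^j$ and
$$T_j=w^j-\ell v^j,\qquad\Gamma_j=\frac1{\Phi(a^j,b^j)},\qquad\text{where }a^j:=\frac{\|s^j-(1-a)v^j\|}{\|s^j\|}.\tag{15}$$
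Fix an open neighborhood $U_j$ of the base point on which $d\ne0$, $\mathsf y_j\ne w$, $|\lambda|<1$, $\gamma>|\eta|$ and $\kappa>0$. On $U_j$, the mappings $\mathsf y_j$ and $T_j$ are smooth and $\Gamma_j$ is continuous. All of these objects depend on block $j$ alone.

**Lemma 5.4** *For a compatible family there are $R>0$ and open sets $W_j'\supset W_j$, $Y_j'\supset Y_j$ with the following property. Let $0<\eta\le1/(4R)$ and $\kappa=1+\eta R$. Then there are $C^\infty$ data $F,c_1,c_2$ satisfying Assumption A such that, whenever $w_n\in W_j'$, $(w_n,\gamma_n,\eta,\kappa)\in U_j$ and the corresponding $\mathsf y_j$ lies in $Y_j'$, Algorithm 3.1 gives*
$$y_n=\mathsf y_j,\qquad x_{n+1}=T_j,\qquad\gamma_{n+1}=\min\{\Gamma_j,\gamma_n+\mu_n\}.\tag{16}$$

*Proof* Obtain $G$ from (C1) and Lemma 2.5, and let $R>\sup\|Gx\|$. Let $\phi_1$ and $\phi_2$ be the mollifications, with the same kernel, of
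$$\max_jA_j\qquad\text{and}\qquad\max\Big\{\max_j\max\{A_j+\epsilon_1,B_j,\bar B_j\},\ 4R\|P_E\,\cdot\|-R'\Big\}.$$
Take $\epsilon_1>0$ small and $R'$ large. By (C2) and (C3), we then have $\phi_1=A_j$ and $\phi_2=B_j$ on a neighborhood $W_j'$ of $W_j$, and $\phi_2=\bar B_j$ on a neighborhood $Y_j'$ of $Y_j$. Shrink these neighborhoods so that $G$ has its prescribed affine form on them.

Both functions are convex, smooth and independent of $t$, and their gradients are bounded and Lipschitz. We have $\phi_2\ge\phi_1+\epsilon_1$, and Jensen's inequality gives $\phi_2\ge4R\|P_E\,\cdot\|-R'$. Define
$$F=G+\frac{\mathbf n}\eta,\qquad c_1=\kappa_1\Big(\phi_1-\frac t\eta\Big),\qquad c_2=\frac\kappa K\Big(\phi_2-\frac t\eta\Big),$$
where $\kappa_1>0$ satisfies $2\kappa_1\sup\|\phi_1'\|\le\min_jb^j\|s^j\|$.

Conditions (A1) and (A3) hold by construction. We have $C=\{c_2\le0\}$, and $c_1<0$ on $C$. So (A4) follows from
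$$\|Fx\|\le\frac1\eta+R=\frac\kappa\eta\le K\|c_2'(x)\|,\quad\forall x\in H.$$
On $C$ we have $t(x)/\eta\ge4R\|P_Ex\|-R'$. Hence $t(x)\to+\infty$ as $\|x\|\to\infty$ in $C$. For a fixed $x^0\in C$, and for $x\in C$ with $t(x)\ge0$,
$$\langle Fx,x-x^0\rangle\ge\frac{t(x)}\eta-R\|P_Ex\|-Rt(x)-O(1)\ge\frac{t(x)}{2\eta}-O(1).$$
Lemma 2.2(ii) gives (A2).

Now let $w_n$ and $\gamma_n$ be as in the statement. Then $C_n=\{\eta A_j\le t\}\cap\{\eta B_j\le t\}$. Since $f^j+\nabla A_j=s^j$,
$$w_n-\gamma_nFw_n=\mathsf y_j+\Big(\frac{\gamma_n}\eta+\lambda\Big)(\eta\nabla A_j-\mathbf n).$$
The coefficient in parentheses is positive. So $\mathsf y_j$ is the projection of the left side onto the first half-space. After shrinking $Y_j'$ once more, (C3) gives $B_j<A_j$ on $Y_j'$, so $\mathsf y_j$ also lies in the second half-space. Hence $y_n=\mathsf y_j$.

Finally, $Fw_n-Fy_n=\Delta$ and $c_2'(w_n)-c_2'(y_n)=\kappa b^js^j$. By the choice of $\kappa_1$, the maximum in (6) is attained at $i=2$. This proves (16). □

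The next lemma contains the main construction.

**Lemma 5.5** *There is a compatible family indexed by $\mathbb Z_N$, whose patches are closed balls of a common radius $\rho>0$ about the nodes, such that at each base point*
$$T_j=w^{j+1},\qquad\Gamma_j>1,\qquad\|D_wT_j\|<1.$$

*Proof* Let $\sigma_j=e_j-\frac1N\sum_ie_i$. Then $\|\sigma_j\|^2=1-1/N$, and $\langle\sigma_i,\sigma_j\rangle=-1/N$ for $i\ne j$. Since $\sum_j\sigma_j=0$, the recursion
$$u_0=0,\qquad u_{j+1}=u_j-\ell\sigma_j$$
is periodic. Put $\bar u_j=u_j-\sigma_j$.

If $j\equiv i+p$ with $1\le p\le N-1$, then $\langle\sigma_i,u_i-u_j\rangle=\ell(1-p/N)$. Therefore, for $i\neq j$,
$$\langle\sigma_i-\sigma_j,u_i-u_j\rangle=\ell,\qquad\langle\sigma_i-\sigma_j,\bar u_i-\bar u_j\rangle=\ell-2,\qquad\langle\sigma_i,u_i-\bar u_j\rangle>-\frac1N.\tag{17}$$
Define $m_{ii}=0$ and $m_{ij}=(1-a)\langle\sigma_i,\bar u_j-\bar u_i\rangle-\nu$ for $i\ne j$. By (17),
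$$m_{ij}+m_{ji}=-2(\nu-\nu_0),\quad i\ne j.\tag{18}$$

For a small $\varepsilon>0$ put
$$w^j=u_j+\varepsilon e_j',\qquad v^j=\frac{w^j-w^{j+1}}\ell,\qquad s^j=\frac{\|v^j\|^2}{\|\sigma_j\|^2}\,\sigma_j,\qquad g^j=\frac1\varepsilon\sum_im_{ji}e_i',$$
$$b^j=b,\qquad A_j(x)=\langle(1-a)v^j-g^j,x-y^j\rangle.$$
Then $\langle s^j,v^j\rangle=\|v^j\|^2$, and the exit is $w^{j+1}$. As $\varepsilon\to0$,
$$w^j\to u_j,\qquad y^j\to\bar u_j,\qquad s^j,v^j\to\sigma_j,\qquad f^j-g^j\to a\sigma_j,\qquad a^j\to a.$$
In particular, (11) and (15) give $\Gamma_j>1$ at the base point for small $\varepsilon$.

*Monotonicity.* Let $x$ be a node of block $i$ and $x'$ a node of block $j\ne i$. The component of $x-x'$ in the span of the primed basis vectors is $\varepsilon(e_i'-e_j')$. So (18) gives
$$\langle g^i-g^j,x-x'\rangle=2(\nu-\nu_0)>0.$$
This settles the pair $(y^i,y^j)$. For the other pairs, (17) and (12) give
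$$\begin{aligned}\langle f^i-f^j,w^i-w^j\rangle&\to2(\nu-\nu_0)+a\ell>0,\\\langle f^i-g^j,w^i-y^j\rangle&\to2(\nu-\nu_0)+a\langle\sigma_i,u_i-\bar u_j\rangle>0.\end{aligned}$$
Together with (13), this proves (C1) at the nodes for small $\varepsilon$.

*Values of the $A_i$.* We have $\langle g^i,y^j-y^i\rangle=m_{ij}$ and $\langle g^i,s^j\rangle=0$. Hence, for $i\ne j$,
$$A_j(y^j)=0,\qquad A_i(y^j)\to\nu,\qquad A_j(w^j)\to(1-a)\Big(1-\frac1N\Big),\qquad A_i(w^j)\to\nu-\frac{1-a}N.$$
By (12), for small $\varepsilon$,
$$A_i(w^j)<A_j(w^j)\quad(i\ne j),\qquad\max_iA_i(y^j)<Kb\|s^j\|^2.\tag{19}$$

*Contraction.* Let $\gamma=1$, $\eta=0$ and $S=I-(1-a)P_E$. The definitions give
$$s:=w-\mathsf y_j=s^j+S(w-w^j),\qquad d=(1-a)(s+v^j-s^j).$$
Thus $T_j=w-\ell\,\Pi(s,s+v^j-s^j)$. The mapping $\Pi$ is smooth near $(\sigma_j,\sigma_j)$, and $\Pi(s,s)=s$. It follows that $D_wT_j$ at the base point tends to $I-\ell S$ as $\varepsilon\to0$. This operator has norm $\max\{|1-\ell|,|1-\ell a|\}<1$.

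*The remaining pieces.* Fix $\varepsilon$ so that all the preceding strict inequalities hold. By (19), we can choose $\zeta^j>0$ with
$$\max_iA_i(y^j)<Kb\|s^j\|^2-2\zeta^j.$$
Put $h_j(x)=\Lambda(\langle e_j',x\rangle/\varepsilon-1)$. This function vanishes at the nodes of block $j$ and equals $-\Lambda$ at all other nodes. Take $\Lambda$ so large that
$$B_j<A_i\ \text{ and }\ \bar B_j<A_i\quad\text{at both nodes of block }i,\text{ for all }j\ne i.\tag{20}$$
Then (14), (19) and (20) give (C2) and (C3) at the nodes. These finitely many strict inequalities, including (C1) and (20), persist on balls of a small radius $\rho$. □

The first anchoring parameters $\alpha_n$ may be large enough to move an iterate away from this cycle. The following lemma lets us delay its arrival without changing the cycle or its patches.

**Lemma 5.6** *Let a compatible family and a point $z\in E$ be given. One can add a block with exit $z$, with one-point patches and with $\Gamma=1$ at its base point, so that the enlarged family is compatible. The old patches are unchanged, and on them every new piece is smaller than every old piece.*

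*Proof* We omit the label of the new block, and write $a',b'$ for its numbers $a^j,b^j$. For $\varepsilon,r,\Lambda>0$ put
$$v=r(e_0+\varepsilon e_0'),\qquad s=(1+\varepsilon^2)re_0,\qquad w=z+\ell v,\qquad g=\varepsilon re_0',\qquad\zeta=\varepsilon r^2,$$
$$A(x)=\langle(1-a)v-g,x-z\rangle-\varepsilon r^2,\qquad h(x)=\Lambda r\langle e_0',x-w\rangle.$$
The requirements of Definition 5.2 hold, and the exit is $z$.

The following four quantities do not depend on $r$. As $\varepsilon\to0$,
$$a'\to a,\qquad\frac{A(w)}{r^2}\to\ell(1-a),\qquad\frac{Kb\|s\|^2-2\zeta}{r^2}\to Kb,$$
$$\frac{A(y)+Kb\|s\|^2-2\zeta}{r^2}\to Kb-(1-a)(1-\ell).$$
The last limit is positive by (11). Fix $\varepsilon$ so that $\Phi(a',b)<1$ and the last three quantities are positive.

Since $\Phi(0,1)>0$, the function $\Phi(a',\cdot)$ is unbounded. So there is $b'>b$ with $\Phi(a',b')=1$, and (15) gives $\Gamma=1$ at the base point. Now (14) holds, and $A(w)$ and $\bar B(y)$ are fixed positive multiples of $r^2$. We have $A(z)=-\varepsilon r^2$ and $h(z)=-\Lambda\ell\varepsilon r^2$. Fix $\Lambda$ so that $B(z)$ and $\bar B(z)$ are also fixed negative multiples of $r^2$.

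Let $r\to\infty$. The new nodes, the vectors $f,g$ and the gradients of the new pieces are $O(r)$. Hence the new pieces tend to $-\infty$ uniformly on the old patches, while the old pieces are $O(r)$ at the new nodes. This proves (C2), (C3) and the last assertion for large $r$.

Finally,
$$\langle g,y-z\rangle=\ell\varepsilon^2r^2,\qquad\langle f,w-z\rangle=\ell\big(\varepsilon^2+a(1+\varepsilon^2)\big)r^2.$$
Each inner product in (C1) between a new node and a point of an old patch differs from one of these two numbers by $O(r)$, uniformly. It is therefore positive for large $r$. The pair of new nodes is covered by (13). □

**Theorem 5.7** *Let $K>0$, let the parameters satisfy Assumption B, and suppose that (10) holds. Then there are a problem on $\mathbb R^{2N+1}$ with two constraints and $C^\infty$ data satisfying Assumption A, and a nonempty open set $O$, with the following property. For every $x_0$, every $x_1\in O$ and every admissible choice of $\{\tau_n\}$, Algorithm 3.1 does not stop, and*
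$$\liminf_{n\to\infty}\operatorname{dist}\big(x_n,VI(C,F)\big)>0,\qquad\liminf_{n\to\infty}\|x_{n+1}-x_n\|>0.$$
*The integer $N$ depends only on $\Phi$, $\ell$ and $K$.*

*Proof* We use two scalings, both of which preserve Assumption A with the same $K$.

First, dividing $F$ and the $c_i$ by a positive constant, while multiplying $\gamma_1$ and the $\mu_n$ by that constant, leaves $\{x_n\}$ unchanged. So we may assume $\gamma_1=1$.

Second, replace the data by $\beta F(\cdot/\beta)$ and $\beta^2c_i(\cdot/\beta)$ with $\beta>0$. Then $x_n/\beta$ obeys Steps 2–4 for the original data, with $\omega_n/\beta$ in place of $\omega_n$. Since $\sup\theta_n<\infty$, it suffices to find a problem on which the conclusion holds for all sequences $\{\omega_n\}$ with $\sup\|\omega_n\|$ sufficiently small.

*The trapping region.* Take the family of Lemma 5.5. By the derivative bound and continuity, there are $q\in(0,1)$, $\rho_0\in(0,\rho)$ and $\epsilon_0>0$ with the following property. If $j\in\mathbb Z_N$, $\|w-w^j\|\le\rho_0$ and $|\gamma-1|,|\eta|,|\kappa-1|\le\epsilon_0$, then
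$$(w,\gamma,\eta,\kappa)\in U_j,\qquad\mathsf y_j\in Y_j,\qquad\|T_j-w^{j+1}\|\le q\rho_0,\qquad\Gamma_j\ge1+\epsilon_0.\tag{21}$$
Choose $m\ge1$ such that
$$\sum_{n>m}\mu_n\le\frac{\epsilon_0}2,\qquad\alpha_n\Big(\max_j\|w^j\|+\rho_0\Big)\le\frac{(1-q)\rho_0}2\quad\text{for }n>m.\tag{22}$$

*The first $m$ iterations.* Put $w^{[m+1]}=w^0$. For $n=m,m-1,\dots,1$, use Lemma 5.6 to add a block $[n]$ with exit $w^{[n+1]}/(1-\alpha_{n+1})$. This does not affect (21). Apply Lemma 5.4 to the resulting family. The number $R$ and the sets $W_j',Y_j'$ do not depend on $\eta$.

Consider the recursion given by Step 2 and (16), with block $[n]$ at time $n\le m$. Give it the values
$$x_1=\bar x_1:=\frac{w^{[1]}}{1-\alpha_1},\qquad\omega_n=0,\qquad\eta=0,\qquad\kappa=1.$$
By (15) and Lemma 5.6, it yields $w_n=w^{[n]}$ and $\gamma_n=1$ for $n\le m+1$.

This finite recursion depends continuously on the listed values. So we can fix a small $\eta>0$, with $\eta\le1/(4R)$ and $\max\{\eta,\eta R\}\le\epsilon_0$, an open neighborhood $O$ of $\bar x_1$, and $\bar\theta\in(0,(1-q)\rho_0/2]$, such that the following holds whenever $x_1\in O$ and $\sup\|\omega_n\|\le\bar\theta$. Lemma 5.4 applies at each of the first $m$ iterations, and
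$$\|w_{m+1}-w^0\|\le\rho_0,\qquad|\gamma_{m+1}-1|\le\epsilon_0/2.$$

*The later iterations.* We claim that, for $n>m$ and $j\equiv n-m-1\pmod N$,
$$\|w_n-w^j\|\le\rho_0,\qquad\gamma_n=\gamma_{m+1}+\sum_{i=m+1}^{n-1}\mu_i.$$
Suppose this holds for $n$. Then $|\gamma_n-1|\le\epsilon_0$, so (21) and Lemma 5.4 apply. They give $\|x_{n+1}-w^{j+1}\|\le q\rho_0$. They also give $\gamma_{n+1}=\gamma_n+\mu_n$, since this number is at most $1+\epsilon_0$. By (22),
$$\|w_{n+1}-x_{n+1}\|\le\alpha_{n+1}\|x_{n+1}\|+\bar\theta\le(1-q)\rho_0.$$
This proves the claim by induction.

Thus the algorithm never stops, and $\{x_n\}$ eventually visits the $N$ disjoint closed balls $\{\|x-w^j\|\le\rho_0\}$ in cyclic order. None of these balls contains a solution. Indeed, by Lemma 4.1, Step 3 applied at a solution $w$ with step size one returns $w$, whereas (21) and Lemma 5.4 show that it returns $\mathsf y_j\ne w$. Since the balls are compact and $VI(C,F)$ is closed, both assertions follow. □

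**Remark 5.8** The constraint $c_1$ above is redundant and has a small coefficient. This serves only to keep $k=2$; the same orbit arises with equally scaled constraints.

For a block $i$ of the cycle, let $J_i$ consist of all other blocks. For an added block $i$, let $J_i$ consist of the blocks added after it. Use one constraint $c_i=(\kappa/K)(\phi_i-t/\eta)$ per block, where $\phi_i$ is the mollified maximum of $A_i$, the pieces $B_j,\bar B_j$ with $j\in J_i$, and $4R\|P_E\,\cdot\|-R'$.

By (20) and Lemma 5.6, we have $\phi_j=A_j$ near both patches of block $j$. Every other $\phi_i$ either equals $B_j$ near $W_j$ and $\bar B_j$ near $Y_j$, or equals $A_i<A_j$ near both. The first alternative occurs for at least one $i$. So Lemma 5.4 holds with the same proof. In this version, the inequality in (A4) holds at every point of $H$ and for every convex combination of all the gradients.

We can now state the complete result.

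**Theorem 5.9** *Fix $K>0$ and any parameters satisfying Assumption B. The following are equivalent.*

(i) *For every problem satisfying Assumption A, all starting points and all admissible $\{\tau_n\}$, Algorithm 3.1 stops at a solution or converges strongly to the minimum-norm solution.*

(ii) *For every finite-dimensional problem satisfying Assumption A with $k\le2$ and $C^\infty$ data, all starting points and all admissible $\{\tau_n\}$, the algorithm stops or $\liminf_n\operatorname{dist}(x_n,VI(C,F))=0$.*

(iii) *Condition (S) holds.*

*For the rule (3), these statements hold if and only if $\delta<1$ and $2K\delta\le2-\ell$.*

*Proof* Theorem 4.4 shows that (iii) implies (i), and (i) implies (ii). If the first part of (S) fails, then Theorem 5.7 contradicts (ii). If the first part holds and the second fails, then $\Phi(1,0)=1$, and Example 5.1 contradicts (ii). □

**Remark 5.10**

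(i) Put $x=2K/(2-\ell)$. The upper endpoint in (4) is $1/(1+x)$, while the exact endpoint is $1/\max\{1,x\}$. The range (4) can therefore always be enlarged, but never by more than a factor of two. For the values $\ell=1/4$ and $K=1$ used in [19, Example 5.2], the condition $\delta<7/15$ becomes $\delta\le7/8$.

(ii) For each $\vartheta\in(0,1)$, the function $\Phi(a,b)=a/\vartheta+2Kb/(2-\ell)$ satisfies (S). As $\vartheta\to1$, its quotient in (6) approaches the pointwise supremum of the quotients of all rules of the form (6) with guaranteed convergence.

(iii) No choice of $\Phi$ and $\ell$ satisfies (S) for every $K$. A rule of the form (6) therefore needs a bound on $K$ in order to guarantee convergence.

## 6 Conclusion

We determined the step-size rules of the form (6) for which the outer approximated projection and contraction method converges on the problem class of [19]. For the original rule, the exact range is $\delta<1$ and $2K\delta\le2-\ell$, whatever admissible anchoring, inertial and increment sequences are used. Beyond the closure of this range, the method can be trapped near a cycle on a smooth problem with two constraints. We have not determined whether the range is larger for a single constraint or in a fixed dimension.
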